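# A Preconditioned Conjugate Gradient Solver for All Planar Linear Systems, with a Smaller Power of the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $T$ be an $n\times n$ complex matrix whose graph is planar and whose singular values lie in a known interval $[1/k,1]$. We solve $Tx=b$ deterministically in $nk^{\theta}$ bit operations, up to polylogarithmic factors. Here $\theta=(\omega-2)/(\omega-1)$, and $\omega$ is the exponent of the matrix multiplication algorithm used. For positive definite $T$, the bound is $nk^{\theta/2}$. This is $nk^{1/4}$ with classical multiplication and $nk^{0.136}$ with fast multiplication, against $nk^{1/2}$ for conjugate gradients. The same arithmetic bounds hold on graphs excluding any fixed minor, after polynomial-time preprocessing of the graph alone. A reduction shows that a smaller exponent would give a dense solver that beats both Gaussian elimination and conjugate gradients at the condition number where their costs meet.

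**Keywords**—Planar linear systems, Preconditioned conjugate gradient method, Nested dissection, Condition number, Graph minors.

## 1. INTRODUCTION

We lower the power of the condition number in the cost of solving a linear system with a planar graph. The matrix may be unsymmetric or indefinite. Nothing is assumed about the signs of its entries, the degrees of the graph, or an underlying differential equation.

We say that a matrix has *condition bound* $k\ge2$ if its singular values lie in $[1/k,1]$, and we assume that $k$ is given. To solve a system with solution $x$ is to find $\tilde x$ with $\|\tilde x-x\|\le\varepsilon\|x\|$, where $0<\varepsilon\le1/2$. The symbol $\tilde O$ hides powers of $\log(nk/\varepsilon)$. We fix $2<\omega\le3$ such that a recursive bilinear algorithm with rational coefficients multiplies $m\times m$ matrices in $O(m^\omega)$ operations. One may take $\omega=3$ or $\omega=2.372$ [1].

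Two general bounds are classical. The conjugate gradient (CG) method [2] costs $\tilde O(nk^{1/2})$ for a Hermitian positive definite (h.p.d.) planar matrix, and $\tilde O(nk)$ for a general one. Its iteration count is optimal for algorithms that access an unrestricted matrix only through products with vectors [3,4]. Nested dissection costs $\tilde O(n^{\omega/2})$ [5–7]. Better bounds are known for special families, such as planar Laplacians [8] and well-shaped trusses [9]. We know of no earlier polynomial improvement on the minimum of the two bounds that holds for all planar matrices.

For Toeplitz matrices, Pan and Schreiber [10] reduced the power of $k$ by writing

$$A=BC,\qquad B=A+\mu I,\qquad C=I-\mu B^{-1}. \tag{1}$$

Pan, Zheng, Dias and Huang [11] extended this to $A=T^HT$, with $T$ Toeplitz-like. One computes a representation of $B^{-1}$ that is cheap to apply, and then iterates on $C$. The shift $\mu$ balances the two costs. In those papers the representation comes from displacement structure, which a planar matrix lacks.

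We show that planarity supplies a substitute. For $\mu=2/R^2$, the matrix $B^{-1}$ is spectrally equivalent to an operator that costs $\tilde O(nR^{\omega-2})$ to construct and only $\tilde O(n)$ to apply. Put

$$\theta=\frac{\omega-2}{\omega-1}.$$

Our results are the following.

- Planar systems are solved in $\tilde O(nk^\theta)$ bit operations, and h.p.d. planar systems in $\tilde O(nk^{\theta/2})$ (Theorems 4.1 and 4.2). For an h.p.d. matrix with $k=O(n)$, the usual order for second-order problems on quasi-uniform plane meshes, the cost with classical multiplication falls from $n^{3/2}$ to $n^{5/4}$.
- The same arithmetic bounds hold on graphs excluding a fixed minor, after polynomial-time preprocessing that depends only on the graph (Theorem 5.1).
- An exponent below $\theta$ would solve dense $m\times m$ systems with condition bound $m^{\omega-2}$ in $m^{\omega-\Omega(1)}$ operations (Corollary 6.1). We know of no such dense solver. The exponent is optimal in this conditional sense.

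Several ingredients are borrowed. Cutting a planar graph along breadth-first layers is Baker's technique [12]. Identity (4) below is a discrete form of the IMS localization formula [13]. Our preconditioner is of overlapping Schwarz type, and such methods are known to need no coarse grid for sufficiently shifted elliptic operators [14]. Nested dissection has been combined with iteration for three-dimensional trusses [15], and with the locality of resolvents for selected inversion [16].

Section 2 treats elimination on a few consecutive layers. Section 3 constructs the approximation to $B^{-1}$, and Section 4 gives the solver and the choice of shift. Section 5 covers excluded minors. Section 6 gives the reduction from dense systems.

## 2. SOME PROPERTIES OF PLANAR MATRICES

**DEFINITION 2.1.** *A matrix is supported on a graph $G$ if its rows and columns are indexed by the vertices and its $(u,v)$ entry vanishes whenever $u\ne v$ are nonadjacent. It is planar if it is supported on a planar graph.*

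**DEFINITION 2.2.** *Let $W\subseteq U$ be sets of vertices. A $W$-separation of $U$ is a partition $U=U_1\cup S\cup U_2$ such that no edge joins $U_1$ to $U_2$ and $|U_a\cap W|\le\frac23|W|$ for $a=1,2$. Its size is $|S|$.*

**DEFINITION 2.3.** *A layering of an $n$-vertex graph is a map $\ell$ from the vertices to $\{0,\dots,n-1\}$ with $|\ell(u)-\ell(v)|\le1$ on every edge $uv$. A slab of width $r$ is any vertex set contained in $r$ consecutive layers. A layered graph is thin, with constant $c$, if it has at most $cn$ edges and every connected slab $U$ of width $r$ has a $W$-separation of size at most $cr$, for every $W\subseteq U$.*

The constants in our estimates may depend on $c$.

**LEMMA 2.1.** *Every planar graph $G$ has a layering, computable in linear time, that makes it thin with $c=9$. Each required separation is found in $O(|U|)$ time from the embedded induced subgraph $G[U]$.*

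**PROOF.** We use [17, Lemma 2] and its linear-time implementation in that paper. If a planar graph with nonnegative vertex weights has a spanning tree of radius $d$, then at most $2d+1$ vertices separate it into two parts, each with at most $2/3$ of the weight.

Treat the components of $G$ separately. Fix an embedding and a root $\rho$, and let $\ell$ be the distance from $\rho$. Given $U$, insert a new vertex in each face of $G[U]$ and join it to the vertices on that face. Let $\rho^*=\rho$ if $\rho\in U$. Otherwise let $\rho^*$ be the new vertex in the face containing $\rho$.

A shortest path in $G$ from $v\in U$ to $\rho$ has at most $r$ vertices in $U$. Two successive such vertices are adjacent or lie on a common face of $G[U]$. The last one is equal or adjacent to $\rho^*$. Hence every vertex of the enlarged plane graph is within distance $2r$ of $\rho^*$, and any breadth-first tree has radius at most $4r$.

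Give weight 1 to the vertices of $W$ and weight 0 to the others. The resulting separation has size at most $8r+1\le 9r$. ∎

**LEMMA 2.2.** *In a thin graph, every slab $U$ of width $r$ has a $W$-separation of size $O(\min\{r,|U|^{1/2}\})$, for every $W\subseteq U$.*

**PROOF.** Let $q=\lceil|U|^{1/2}\rceil$. If $q<r$, classify the vertices of $U$ by $\ell \bmod q$ and put the smallest class into $S$. It has at most $q$ vertices. In either case, every remaining component is a slab of width $\min\{q,r\}$.

At most one component contains more than $\frac23|W|$ vertices of $W$. Split it by Definition 2.3. We now have mutually nonadjacent pieces, each containing at most $\frac23|W|$ vertices of $W$. Starting with the heaviest piece, add pieces to $U_1$ until it contains at least $\frac13|W|$ such vertices or no piece is left. The other pieces form $U_2$. ∎

The next lemma is nested dissection [6] with a cap on the size of the separators.

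**LEMMA 2.3.** *Let $U$ be a slab of width $r$ in a thin graph. Let $K$ be a matrix with at most two unknowns at each vertex of $U$, which couples only unknowns at equal or adjacent vertices. Suppose that all principal submatrices of $K$ are nonsingular. Then $K$ can be factored in $O(|U|r^{\omega-2}\log n)$ operations, after which each system with $K$ costs $O(|U|\log n)$ operations. For planar graphs, these bounds include finding the separations.*

**PROOF.** We build a tree whose nodes are pairs $(D,\Gamma)$ of disjoint subsets of $U$. The set $D$ is nonempty, and all its neighbors in $U$ lie in $D\cup\Gamma$. The root is $(U,\emptyset)$.

At a node, use Lemma 2.2 to find a $D$-separation $(U_1,S',U_2)$ and a $\Gamma$-separation $(U_1',S'',U_2')$ of $D\cup\Gamma$. Put $S=S'\cup S''$ and $U_{ab}=U_a\cap U_b'$. The four sets $U_{ab}$ are mutually nonadjacent. The children are those pairs

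$$(D_{ab},\Gamma_{ab})=\bigl(D\cap U_{ab},\ (\Gamma\cap U_{ab})\cup S\bigr)$$

for which $D_{ab}\ne\emptyset$. They have the required neighbor property.

Since $|D_{ab}|\le\frac23|D|$, the depth is $O(\log n)$. Since $|\Gamma_{ab}|\le\frac23|\Gamma|+O(r)$, we have $|\Gamma\cup S|=O(r)$ at every node.

We also have $\sum_{a,b}|\Gamma\cap U_{ab}|^2\le\frac23|\Gamma|^2$ and $|S|^2=O(|D|+|\Gamma|)$. The inequality $(x+y)^2\le\frac54x^2+5y^2$ therefore gives

$$\sum_{a,b}|\Gamma_{ab}|^2\le\tfrac56|\Gamma|^2+20|S|^2\le\tfrac{11}{12}|\Gamma|^2+O(|D|).$$

The sets $D$ on one level are disjoint. By induction, the sum of $|\Gamma|^2$ on each level is $O(|U|)$. Consequently,

$$\sum_{\text{nodes}}|\Gamma\cup S|^2=O(|U|\log n). \tag{2}$$

Visit children before parents, and at each node eliminate the unknowns at $D\cap S$. At that time the rest of $D$ has been eliminated. No vertex of $\Gamma$ has been, because those vertices are eliminated at ancestors. Thus the step involves only a dense matrix on $\Gamma\cup S$, and its update on $\Gamma$ is passed to the parent.

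The pivot block is a Schur complement in a principal submatrix of $K$, so it is nonsingular. The step costs $O(|\Gamma\cup S|^\omega)=O(r^{\omega-2}|\Gamma\cup S|^2)$. Its share of a forward and back substitution is $O(|\Gamma\cup S|^2)$. Both claims follow from (2).

In the planar case, the separations and the embedded subgraphs of the children cost $O(|D|+|\Gamma|)$ per node. ∎

## 3. A CONDITION-IMPROVING APPROXIMATION OF THE SHIFTED INVERSE

To treat the h.p.d. and general cases together, let

$$A=F+T^HT,\qquad k^{-1}I\preceq A\preceq I, \tag{3}$$

where $F\succeq0$, and $F$ and $T$ are supported on the same thin graph. Here $\preceq$ is the positive semidefinite order. The matrix $T^HT$ may be dense, and we never form it.

Put $p(v)=\lfloor\ell(v)/2\rfloor$. Then $a_{uv}=0$ unless $|p(u)-p(v)|\le1$. For an integer $R\ge1$, set

$$\varphi=\frac{\pi}{2R},\qquad \mu=\frac2{R^2},\qquad X_1=\operatorname{diag}\bigl(\cos\varphi p(v)\bigr),\qquad X_2=\operatorname{diag}\bigl(\sin\varphi p(v)\bigr).$$

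Let $B=A+\mu I$. Let $V_j$ be the set of vertices at which $X_j$ is nonzero, and let $B_j$ be the principal submatrix of $B$ on $V_j$. Write $B_j^+$ for $B_j^{-1}$ padded with zeros to order $n$, and define

$$P=X_1B_1^+X_1+X_2B_2^+X_2.$$

**LEMMA 3.1.** $\frac12B^{-1}\preceq P\preceq4B^{-1}$.

**PROOF.** Let $A_0$ retain the entries of $A$ with $p(u)=p(v)$. It is a direct sum of principal submatrices of $A$, so $0\preceq A_0\preceq I$. The $(u,v)$ entry of $\sum_jX_jAX_j$ is $a_{uv}\cos\bigl(\varphi(p(u)-p(v))\bigr)$. Hence

$$X_1AX_1+X_2AX_2=(\cos\varphi)A+(1-\cos\varphi)A_0. \tag{4}$$

Since $1-\cos\varphi\le\varphi^2/2\le\mu$ and $X_1^2+X_2^2=I$, it follows that

$$X_1BX_1+X_2BX_2\preceq B+\mu I\preceq2B. \tag{5}$$

We use the variational formula

$$y^HB_j^+y=\max\{2\operatorname{Re}x^Hy-x^HBx:\ \operatorname{supp}x\subseteq V_j\}. \tag{6}$$

Apply it to $X_jy$ with the trial vector $X_jx$, and sum over $j$. By (5),

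$$y^HPy\ge2\operatorname{Re}x^Hy-2x^HBx\qquad\text{for all }x.$$

The choice $x=\frac12B^{-1}y$ proves the lower bound.

For the upper bound, (6) gives $B_j^+\preceq B^{-1}$. The matrix $Z=X_1+iX_2$ is unitary, and for every $M$,

$$ZMZ^H+Z^HMZ=2(X_1MX_1+X_2MX_2).$$

Taking $M=B$ and using (5), we get $Z^HBZ\preceq4B$ and $ZBZ^H\preceq4B$. Inversion and conjugation give $ZB^{-1}Z^H\preceq4B^{-1}$ and $Z^HB^{-1}Z\preceq4B^{-1}$. Taking $M=B^{-1}$, we conclude that $P\preceq\sum_jX_jB^{-1}X_j\preceq4B^{-1}$. ∎

**COROLLARY 3.1.** *The eigenvalues of $PA$ lie in $[1/(2+2\mu k),\,4]$.*

**PROOF.** As in [10,11], the factor $C=B^{-1}A$ in (1) has the eigenvalues $\lambda/(\lambda+\mu)$, where $\lambda$ ranges over those of $A$. They lie in $[1/(1+\mu k),1]$. Multiply the inequalities of Lemma 3.1 by $A^{1/2}$ on both sides. ∎

**LEMMA 3.2.** *After $O(nR^{\omega-2}\log n)$ operations, each product of $P$ with a vector costs $O(n\log n)$ operations. For a nonplanar thin graph, the separations are assumed to be given.*

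**PROOF.** Let $F_j$ be the principal submatrix of $F$ on $V_j$, and let $T_j$ consist of the columns of $T$ indexed by $V_j$. Consider

$$K_j=\begin{bmatrix}F_j+\mu I&T_j^H\\-T_j&I\end{bmatrix}. \tag{7}$$

The leading block of $K_j^{-1}$ is $B_j^{-1}$. The Hermitian part of $K_j$ is at least $\min\{\mu,1\}I$, so all principal submatrices of $K_j$ are nonsingular. There are at most two unknowns per vertex, and only equal or adjacent vertices are coupled.

The matrix $X_1$ vanishes where $p\equiv R\pmod{2R}$, and $X_2$ vanishes where $p\equiv0\pmod{2R}$. For such a value of $p$, the layers $2p$ and $2p+1$ carry only unknowns from the second block of (7). These two layers are therefore not coupled to each other. So $K_j$ is a direct sum of matrices on disjoint slabs of width $4R$. Apply Lemma 2.3 to each of them. ∎

## 4. A FAST PLANAR SOLVER

**ALGORITHM 1.**

**Input:** *Matrices $F$ and $T$ as in (3), a vector $f$, a tolerance $\varepsilon$, and an integer $R$.*

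**Output:** *An approximation to $A^{-1}f$ with relative error at most $\varepsilon$.*

**Stage 1:** *Compute the layering, the slabs, and their dissection trees.*

**Stage 2:** *Factor $K_1$ and $K_2$.*

**Stage 3:** *Apply the CG method to $Ax=f$, with preconditioner $P$ and initial vector zero.*

By Corollary 3.1 and the standard CG estimate [2], Stage 3 needs $O(\sqrt{1+\mu k}\,\log(k/\varepsilon))$ iterations. This allows for the factor $\sqrt k$ between the $A$-norm and the Euclidean norm. A product with $A$ costs $O(n)$. The total cost is thus

$$O\!\left(n\log n\left[R^{\omega-2}+\Bigl(1+\frac{\sqrt k}{R}\Bigr)\log\frac k\varepsilon\right]\right). \tag{8}$$

### 4.1. The Choice of the Shift

We balance the two terms of (8) by taking

$$R=\bigl\lceil k^{1/(2\omega-2)}\bigr\rceil. \tag{9}$$

Both $R^{\omega-2}$ and $\sqrt k/R$ are then $O(k^{\theta/2})$. For $\omega=3$, the shift has order $k^{-1/2}$. This is the geometric mean of the spectral bounds, as in [10,11].

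**THEOREM 4.1.** *A planar system of order $n$ with condition bound $k$ can be solved deterministically in*

$$O\bigl(nk^{\theta}\log n\,\log(k/\varepsilon)\bigr)$$

*arithmetic operations. If the matrix is h.p.d., then $\theta$ can be replaced by $\theta/2$. The same bounds hold on any thin graph if the output of Stage 1 is given.*

**PROOF.** For an h.p.d. matrix $A$, take $F=A$ and $T=0$ in (3), and use (8) and (9). For a general system $Tx=b$, take $F=0$ and $f=T^Hb$. Then (3) holds with $k^2$ in place of $k$. ∎

The next table compares the costs, without logarithmic factors.

| Method | General | H.p.d. | H.p.d., $k=n$ |
|---|---|---|---|
| CG | $nk$ | $nk^{1/2}$ | $n^{1.5}$ |
| Nested dissection, $\omega=3$ | $n^{1.5}$ | $n^{1.5}$ | $n^{1.5}$ |
| Algorithm 1, $\omega=3$ | $nk^{1/2}$ | $nk^{1/4}$ | $n^{1.25}$ |
| Nested dissection, $\omega=2.372$ | $n^{1.186}$ | $n^{1.186}$ | $n^{1.186}$ |
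| Algorithm 1, $\omega=2.372$ | $nk^{0.272}$ | $nk^{0.136}$ | $n^{1.136}$ |

For $k=n^a$, Algorithm 1 improves polynomially on both classical bounds when $0<a<(\omega-1)/2$. In the h.p.d. case the range is $0<a<\omega-1$.

### 4.2. Finite Precision

**THEOREM 4.2.** *Suppose that the right-hand side has norm 1 and that the input entries can be read to any prescribed number of binary places. Then a planar system with condition bound $k$ can be solved deterministically in $\tilde O(nk^\theta)$ bit operations, and in $\tilde O(nk^{\theta/2})$ bit operations if it is h.p.d.*

**PROOF.** Use fixed-point numbers with rounding unit $\eta=(\varepsilon/nk)^{c_0}$, for a sufficiently large constant $c_0$. Call a quantity *moderate* if it is bounded by a power of $nk$ that does not depend on $c_0$. Call it *small* if it is at most a moderate multiple of $\eta$. Products of dense blocks are computed exactly and then rounded.

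*Factorization.* Suppose that the Hermitian part of $K$ is at least $\nu I$, with $\nu>0$. The same then holds for all its principal submatrices and Schur complements. Their inverses have norm at most $1/\nu$, and their own norms are at most $\|K\|+\|K\|^2/\nu$. For $K=K_j$, and for any small perturbation of it, these bounds are moderate.

Invert a pivot block $K_{11}$ by Newton's iteration $Y\leftarrow Y(2I-K_{11}Y)$. Start from $K_{11}^H$ divided by a moderate upper bound on $\|K_{11}\|^2$. Each step squares the residual up to a small error, so $O(\log(1/\eta))$ steps give the inverse with a small error.

The new Schur complement then has a small error too. Adding that error to the corresponding entries of $K$ changes none of the earlier pivot rows and columns. By induction, the stored pivot rows and columns are exact for a matrix $K+E$ with $\|E\|$ small.

*Substitution.* An error in forward substitution is a perturbation of the right-hand side. An error $e$ in one block of the back substitution is also such a perturbation, namely the corresponding pivot block column times $e$. Hence $P$ is applied to a vector of moderate norm with a small error.

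*Iteration.* Replace CG in Stage 3 by the stationary iteration [18]

$$x_{t+1}=x_t+\alpha P(f-Ax_t)+\beta(x_t-x_{t-1}),\qquad x_0=x_{-1}=0,$$

where

$$a=\frac1{2+2\mu k},\qquad \alpha=\frac4{(2+\sqrt a)^2},\qquad \sqrt\beta=\frac{2-\sqrt a}{2+\sqrt a}.$$

In an $A$-orthonormal eigenbasis of $PA$, the error recurrence splits into the matrices

$$\begin{bmatrix}1+\beta-\alpha\lambda&-\beta\\1&0\end{bmatrix},\qquad a\le\lambda\le4.$$

They have bounded norm, and both eigenvalues have modulus $\sqrt\beta$. Their $t$-th powers therefore have norm $O(t\beta^{(t-1)/2})$. So the iteration count in (8) suffices, and the accumulated rounding error is small.

The solution has norm at least 1, so the relative error is at most $\varepsilon$ when $c_0$ is large. All numbers have $O(\log(nk/\varepsilon))$ bits. ∎

## 5. A SOLVER FOR MATRICES WITH AN EXCLUDED MINOR

A graph with an excluded minor need not be thin. An example is a grid with one extra vertex adjacent to all the others. We reduce such graphs to thin ones by a sequence of orthogonal projections. In this section we count arithmetic operations, including square roots.

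A graph has *layered treewidth* at most $h$ if it has a layering and a tree decomposition in which each bag has at most $h$ vertices in each layer. Such a graph is thin, with $c=O(h)$. Indeed, a slab of width $r$ inherits a tree decomposition with bags of size at most $hr$. Removing a suitable bag leaves components that each contain at most half of $W$, and these can be grouped as in Lemma 2.2. The case $r=2$ bounds the number of edges by $4hn$.

The *torso* of a bag is its induced graph, with its intersection with each neighboring bag made into a clique. We use the following form of the graph minor structure theorem.

**LEMMA 5.1.** [19–21] *For every fixed excluded minor there is a constant $h$ with the following property. Every graph excluding that minor has a tree decomposition in which neighboring bags share at most $h$ vertices, and every torso has layered treewidth at most $h$ after deletion of at most $h$ vertices. These decompositions, layerings and deleted sets can be found in polynomial time.*

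The decomposition into almost embeddable torsos is due to [19], and [20] gives an algorithm for it. The layered decompositions are constructed in [21]. We may assume that there are at most $n$ bags, since a bag contained in a neighbor can be merged into it without enlarging the torso.

Call a matrix $M$ *$\delta$-coercive* if $\|M\|\le2$ and its Hermitian part is at least $\delta I$, where $\delta>0$. If $Q$ has orthonormal columns, then $Q^HMQ$ is again $\delta$-coercive, and it is h.p.d. if $M$ is.

**LEMMA 5.2.** *Let $Mx=b$, where $M$ is $\delta$-coercive and $\|b\|\le1$. Let the coordinates in a set $D$ be coupled to the remaining ones only through a set $\Gamma$ of size $g$. Suppose that $M_{DD}^{-1}b_D$ and the columns of $M_{DD}^{-1}M_{D\Gamma}$ have been approximated, each with error at most $\eta$. Let $Q_D$ be an orthonormal basis of the span of these $g+1$ approximations, and put $Q=Q_D\oplus I$. Then the solution of $(Q^HMQ)\hat x=Q^Hb$ satisfies*

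$$\|x-Q\hat x\|\le\frac{2\eta}{\delta}\Bigl(1+\frac{\sqrt g}{\delta}\Bigr).$$

*The new coordinates are coupled only to one another and to $\Gamma$.*

**PROOF.** We have $x_D=M_{DD}^{-1}(b_D-M_{D\Gamma}x_\Gamma)$ and $\|x\|\le1/\delta$. Hence some $w$ in the range of $Q$ satisfies $\|x-w\|\le\eta(1+\sqrt g/\delta)$.

The error $e=x-Q\hat x$ satisfies $Q^HMe=0$. As in Céa's lemma,

$$\delta\|e\|^2\le|e^HMe|=|(x-w)^HMe|\le2\|x-w\|\,\|e\|.$$

The last assertion follows from the form of $Q$. ∎

**THEOREM 5.1.** *Let $G$ exclude a fixed minor. After polynomial-time preprocessing of $G$ alone, every system supported on $G$ with condition bound $k$ can be solved in $\tilde O(nk^\theta)$ arithmetic operations, and in $\tilde O(nk^{\theta/2})$ operations if it is h.p.d.*

**PROOF.** An h.p.d. matrix with condition bound $k$ is $(1/k)$-coercive. For a general matrix $T$, put

$$N=\begin{bmatrix}0&T\\-T^H&0\end{bmatrix},\qquad \delta=\frac1{2k},\qquad M=N+\delta I.$$

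The system $Tx=b$ is equivalent to a system with $N$ and right-hand side $(b,0)$. Since $N$ is skew-Hermitian, $M$ is $\delta$-coercive and $\|\delta M^{-1}\|\le1/2$. Factorization (1) gives

$$N^{-1}=\sum_{j\ge0}(\delta M^{-1})^jM^{-1}.$$

Thus $O(\log(1/\varepsilon))$ solves with $M$ suffice, each with relative error a small constant times $\varepsilon$. The matrix $M$ has two coordinates per vertex, which only doubles $h$ in Lemma 5.1.

It remains to solve $Mx=b$, where $M$ is $\delta$-coercive, $\delta\ge1/(2k)$ and $\|b\|=1$. Root the tree decomposition. For a bag $t$, let $\Gamma_t$ be its intersection with its parent, empty at the root. Let $Y_t$ be its deleted set.

We process children before parents and maintain the following invariant. After $t$ is processed, all coordinates in its subtree outside $\Gamma_t$ have been replaced by at most $h+1$ new coordinates. These are coupled only to one another and to $\Gamma_t$.

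To process $t$, let $D$ consist of the vertices of its bag outside $\Gamma_t\cup Y_t$, together with the new coordinates of its children. The set $D$ is coupled to the rest only through $\Gamma_t\cup Y_t$.

The matrix $M_{DD}$ is supported on the torso with $\Gamma_t\cup Y_t$ deleted, and with a group of at most $h+1$ vertices attached to a clique for each child. A clique lies in two consecutive layers and in one bag of the layered decomposition. Put the attached group in one of those layers, and add a bag consisting of the group and the clique. The layered treewidth is then at most $2h+1$.

The singular values of $M_{DD}$ lie in $[\delta,2]$. So Theorem 4.1 provides the at most $2h+1$ approximate solutions required by Lemma 5.2, and we replace $D$ by at most $2h+1$ coordinates. Apply Lemma 5.2 once more, to these coordinates together with $Y_t\setminus\Gamma_t$, with interface $\Gamma_t$. This step has constant size and restores the invariant.

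At the root, solve the remaining system and multiply back by the matrices $Q$. They are isometries, so the errors of the at most $2n$ projections add, to a total of $O(n\eta/\delta^2)$. Since $\|x\|\ge1/2$, it suffices to take $\eta$ of order $\varepsilon\delta^2/n$.

The sets $D$ have total size $O(n)$, and the work outside the solves is $O(|D|)$ per step. This gives the stated costs.

Finally, the graphs supporting the matrices $M_{DD}$ can be fixed in advance by reserving $h+1$ vertices for each child. As $R$ varies, each of these graphs has only $O(n)$ different partitions into slabs. Hence Stage 1 can be carried out for all of them in the preprocessing. ∎

## 6. THE LIMIT OF RECURSIVE PRECONDITIONING

In [11], repeated use of (1) lowers the power of the condition number further. We show that any further decrease for planar matrices, by any method, carries over to dense matrices.

**THEOREM 6.1.** *Let $W$ be any $m\times m$ matrix with condition bound $k_0$. In $O(m^2)$ operations one can construct a matrix $T$ of order $3m^2+2m$ such that both $T$ and $T^HT$ are planar, of bounded degree, and*

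$$\|T\|\le4,\qquad \|T^{-1}\|=O(mk_0).$$

*Solving $Wx=b$ with relative error $\varepsilon$ reduces to solving one system with $T$, or with $T^HT$, with relative error of order $\varepsilon/\sqrt m$.*

**PROOF.** Draw an $m\times m$ array of square cells, with rows numbered from the top. Place an unknown $z_{ij}$ at the center of cell $(i,j)$. Place $u_{i-1,j}$, $u_{ij}$, $v_{i,j-1}$ and $v_{ij}$ at the midpoints of its top, bottom, left and right sides. Define $T$ by the equations

$$\begin{aligned}
z_{ij}-u_{i-1,j}-v_{i,j-1}&=f_{ij},\\
u_{ij}-z_{ij}+v_{i,j-1}&=g_{ij},\\
v_{ij}-z_{ij}+(1-w_{ij})u_{i-1,j}&=h_{ij},\\
v_{i0}=c_i,\qquad v_{im}&=b_i,
\end{aligned} \tag{10}$$

for $1\le i,j\le m$. The first three equations are a weighted version of the usual planar crossover [22].

*Planarity.* Index each equation by its first unknown, except that $v_{im}=b_i$ is indexed by $u_{0,m+1-i}$. In every cell, draw the wheel with center $z_{ij}$ and the four midpoints as its rim. These wheels form a plane graph. The unknowns of each cell equation form a triangle of the wheel, so $T^HT$ is supported on this graph.

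For $T$ we also need the edges from $v_{im}$ to $u_{0,m+1-i}$. They can be drawn as nested arcs around the top right corner of the array. All absolute row and column sums of $T$ are at most 4, so $\|T\|\le4$.

*The inverse.* Consider a solution of (10) whose entire right-hand side has norm at most 1. Put $\xi=f+g$ and $\zeta=f+h$. Both arrays have Frobenius norm at most 2, and

$$u_{ij}=u_{i-1,j}+\xi_{ij},\qquad v_{ij}=v_{i,j-1}+w_{ij}u_{i-1,j}+\zeta_{ij}.$$

Let $x=(u_{0j})_j$. Regard $u_{i\bullet}$, $\xi_{i\bullet}$, $v_{\bullet j}$ and $\zeta_{\bullet j}$ as column vectors, and let $\Pi_j$ project onto the first $j$ coordinates. Summing the recurrences gives

$$u_{i\bullet}=x+\sum_{s\le i}\xi_{s\bullet},\qquad v_{\bullet j}=W\Pi_jx+e_j, \tag{11}$$

where

$$e_j=c+\sum_{t\le j}\zeta_{\bullet t}+\sum_{s=1}^m(I-\Pi_s)W\Pi_j\,\xi_{s\bullet}.$$

Since $\|W\|\le1$, the Cauchy–Schwarz inequality gives $\|e_j\|\le5\sqrt m$. For $j=m$, equation (11) reads $Wx=b-e_m$. Therefore $\|x\|\le6k_0\sqrt m$.

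Each of the $2m+2$ vectors in (11) now has norm $O(k_0\sqrt m)$. The first equation of (10) bounds $z$, so the whole solution has norm $O(mk_0)$. This proves that $T$ is nonsingular and gives the bound on $\|T^{-1}\|$.

*The reduction.* Set $f$, $g$, $h$ and $c$ to zero. Then $Wx=b$, and (11) shows that the whole solution has norm $O(\sqrt m\,\|x\|)$. The claim about relative errors follows. The normal equations have the same solution. ∎

**COROLLARY 6.1.** *Suppose that all planar systems with condition bound $k$ can be solved in $\tilde O(nk^\tau)$ operations, or that all h.p.d. ones can be solved in $\tilde O(nk^{\tau/2})$ operations. Then dense $m\times m$ systems with condition bound $k_0$ can be solved in $\tilde O(m^{2+\tau}k_0^\tau)$ operations. For $k_0=m^{\omega-2}$, this cost is*

$$\tilde O\bigl(m^{\omega-(\omega-1)(\theta-\tau)}\bigr).$$

**PROOF.** Apply the assumed algorithm to $T/4$ or to $T^HT/16$. Their condition bounds are $O(mk_0)$ and $O(m^2k_0^2)$, respectively. ∎

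At $k_0=m^{\omega-2}$, fast Gaussian elimination and CG on the normal equations both cost $\tilde O(m^\omega)$. Any $\tau<\theta$ would beat both. Since the reduction uses no matrix multiplication, an exponent $\tau<1/2$ obtained by classical means would give a classical subcubic solver for dense systems with condition number $O(m)$. This is the typical order for a Gaussian matrix, for which the question is listed as open in [23, Problem 2.8]. If recursion could make $\tau$ arbitrarily small, all polynomially conditioned dense systems could be solved in almost quadratic time.

Our method gives no improvement over CG on three-dimensional grids. There, substitution on a subdomain of side $R$ costs order $R$ per unknown, which cancels the factor $R$ saved in iterations.
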